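# Feasible Action Search over Polytopes from Bottleneck Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study feasible action search (FAS) for a bandit linear program when a round reveals only the *bottleneck*: one noisy reading of the smallest of $m$ unknown constraint slacks, with no indication of which constraint produced it. The domain is a known polytope in $\mathbb R^d$ with $p$ facets, the smallest slack is bounded, and the noise is subGaussian. Let $r\le\min(m,d)$ be a known bound on the rank of the constraints, and put $\Gamma=d^2+dr^{3/2}\le 2d^{5/2}$.

We give a method based on a rescaled perceptron that solves polynomially many convex programs. If the optimal safety margin $M_*$ is positive, it finds an action of margin at least $(1-\varepsilon)M_*$ in $\widetilde O(\Gamma/\varepsilon^2M_*^2)$ rounds, at safety cost $\widetilde O(\Gamma/M_*)$. The dependence on $m$ and $p$ is polylogarithmic. Both bounds are minimax optimal up to logarithms when $r\le d^{2/3}$.

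The same method has regret $\widetilde O(d^{5/4}\sqrt T)$ in stochastic bandit convex optimisation, on a polytope or a ball, when the loss is a bounded maximum of polynomially many affine functions. This is below the $\Omega(d^{4/3}\sqrt T)$ lower bound for general convex losses.

## 1. Introduction

Methods for safe linear bandits (SLBs) that never violate a constraint must be given a safe action to start from. Gangrade et al. (2025) posed the problem of finding one. Given unknown constraints $\Phi_*a\ge b_*$ on a domain $\mathcal A$, define the *safety margin* and its optimal value by

$$M(a)=\min_{i\le m}(\Phi_*a-b_*)^i,\qquad M_*=\max_{a\in\mathcal A}M(a).$$

A FAS learner must find an action of nearly optimal margin or detect infeasibility, while violating the constraints as little as possible. Their method, FAST, takes $\widetilde O(d^3/\varepsilon^2M_*^2)$ rounds and, for constant $\varepsilon$, incurs safety cost $\widetilde O(d^3/M_*)$. The number of constraints enters only logarithmically, which they attribute to the feedback: every round measures all $m$ slacks.

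Such feedback requires every constraint to have been identified and instrumented. Often only the worst one is visible. A production line runs at the rate of its slowest stage, and growth is limited by the scarcest nutrient. We therefore ask what FAS costs when the learner sees only $M(a_t)+\text{noise}$.

Regression on $\Phi_*$ is then unavailable. Since $M$ is concave, one can turn to bandit convex optimisation (BCO), but BCO is provably harder than linear bandits (Rajaraman & Han, 2026). The question is whether the margin of a linear program inherits this hardness.

**Our Contributions.** We propose Feasible Action search via a Rescaled Perceptron (FARP). The following hold for polytopal domains, bounded margins and subGaussian noise.

- FARP stops in $\widetilde O(\Gamma/\varepsilon^2M_*^2)$ rounds with safety cost $\widetilde O(\Gamma/|M_*|)$ (Theorem 9). It reads one number per round in place of $m$, and has a smaller power of $d$ than FAST.
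- For rank $r\le d^{2/3}$, these bounds match the lower bounds for a *single* constraint up to logarithms (Proposition 10). In this range, observing every constraint separately cannot improve the worst-case rates by more than logarithmic factors.
- Maxima of polynomially many affine functions admit regret $\widetilde O(\sqrt{\Gamma T})\le\widetilde O(d^{5/4}\sqrt T)$, on the Euclidean ball as well (Corollary 11). No method can attain this rate for all convex losses.

There are two limitations. For $r\gg d^{2/3}$, we do not close the gap between $\Gamma$ and the lower bound $d^2$. Also, the logarithmic factors have large, unoptimised exponents, so these are results about rates and not about practical performance.

**Technical Novelty.** Exploration is cheap only along directions in which the near-optimal set is wide, so the learner must discover the shape of this set. Second-order BCO methods do so by estimating a Hessian. We instead show that near a random point, a polyhedral function is almost affine on a Gaussian neighbourhood only polylogarithmically smaller than the one being explored. One 'wall' of the set can therefore be read with $\widetilde O(d)$ evaluations, without knowing which constraints form it.

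Noisy walls are too inaccurate to serve as individual cutting planes, so we use them collectively. A perceptron is updated on every wall it meets, and a small random subsample of these walls is used to rescale space. The perceptron's regret bound then controls the *sum of absolute values* of the sampled walls at the optimum. In the rescaled space, this confines the optimum to an $\ell_1$-type set of small Gaussian width, which keeps the regret small in the next epoch.

### 1.1. Related Work

**FAS and Feasibility Testing.** Gangrade et al. (2024) test feasibility in $\widetilde O(d^2/M_*^2)$ rounds with a computationally intractable method. FAST, and the SLB methods of Gangrade & Saligrama (2025), gain efficiency through coupled Thompson Sampling. These works allow general convex domains, but observe every constraint.

**Bandit Convex Optimisation.** Online Newton methods attain regret $\widetilde O(d^{3/2}\sqrt T)$ (Fokkema et al., 2024; Bakhtiari et al., 2026; He & Zhang, 2026). For a fixed loss on the ball, the comparison in arXiv:2612.49284 credits Peng and Wu with regret $d^{1.409}\sqrt T$ and query complexity $d^{2.817}/\epsilon^2$ for additive error $\epsilon$.

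Rajaraman & Han (2026) prove lower bounds of $d^{4/3}\sqrt T$ for $T\gtrsim d^{10/3}$, and of $d^{5/2}/\epsilon^2$ for $\epsilon\lesssim d^{-1/4}$. Our regret exponent is strictly below theirs. Our query exponent equals theirs at full rank and is smaller when $r\le d^{1-\Omega(1)}$. Lattimore (2021) obtained $\widetilde O(d\sqrt T)$ regret for ridge functions, which covers $r=1$.

**Borrowed Tools.** Space dilation is due to Shor, and Dunagan & Vempala (2008) combined rescaling with the perceptron. We use a Gaussian form of the one-point gradient estimate (Flaxman et al., 2005), and analyse the perturbed leader by smoothing (Abernethy et al., 2014). Lee et al. (2018) used a Laplacian bound to show that convex functions are nearly affine near random points. Lemma 4 is a version of their argument with $\log m$ in place of a dependence on dimension.

## 2. Problem Definition and Background

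**Notation.** We write $\|x\|_H=\|H^{1/2}x\|$ and $\mathcal E(c,H)=\{x:\|x-c\|_H\le1\}$. The vectors $Z,Z',\xi$ are independent standard Gaussians. The Gaussian width of a set is $\omega_H(\mathcal C)=\mathbb E\max_{x\in\mathcal C}\langle H^{1/2}Z,x\rangle$. The letter $C$ denotes absolute constants. The notation $\widetilde O$ hides powers of logarithms of $m,p,d,1/\delta$, and of $T$ or $1/\varepsilon|M_*|$ as appropriate.

**Setup.** In round $t$, the learner plays $a_t\in\mathcal A$ and observes $M(a_t)$ plus noise. At a stopping time $\tau$, it declares infeasibility or outputs a pair $(a_{\sf out},M_{\sf out})$. The declaration is correct if $M_*<0$. The output is correct if $M_*>0$ and

$$M(a_{\sf out})\ge M_{\sf out}\ge(1-\varepsilon)M_*.$$

The learner is *$(\varepsilon,\delta)$-reliable* if it errs with probability at most $\delta$. Its *safety cost* is $\mathbf S_t=\sum_{s\le t}(-M(a_s))_+$.

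**Standard Assumptions.** All of our upper bounds use the following conditions.

- $\mathcal A\subset\mathbb R^d$ is a known bounded polytope with nonempty interior and $p$ facets.
- $|M|\le1$ on $\mathcal A$.
- The noise is centred and $1$-subGaussian given the past and the learner's current random draws.
- The learner knows $m$ and a number $r\ge1$ with $\operatorname{rank}\Phi_*\le r\le d$. The choice $r=\min(m,d)$ is always valid.

We work with the convex loss $f=-M=\max_i\ell_i$, whose affine *pieces* $\ell_i$ have slopes $g_i$. Fix a minimiser $a_*$, and write

$$f_*=-M_*,\qquad K(u)=\{x\in\mathcal A:f(x)\le u\}.$$

Each $K(u)$ is defined by at most $N=m+p$ linear inequalities. Note that $N>d$.

### 2.1. Background

We use the martingale forms of the Chernoff and Bernstein inequalities.

**Lemma 1.** *For $L\ge1$, each of the following holds with probability at least $1-2e^{-L}$.*

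*(a) If $U_t\in[0,B]$ is adapted, with conditional means $\bar U_t$, then for all $t$, each of $\sum_{s\le t}U_s$ and $\sum_{s\le t}\bar U_s$ is at most twice the other plus $2BL$.*

*(b) If martingale differences have conditional subexponential norm at most $B$, then their first $k$ partial sums are at most $CBL\sqrt k$ in absolute value.*

We also need Nazarov's inequality (Nazarov, 2003; Chernozhukov et al., 2017).

**Lemma 2.** *Let $X$ be Gaussian with any mean and covariance $\Sigma\succeq s^2I$, and let $K$ be an intersection of $N$ halfspaces. The probability that $X$ lies in $K$ and within distance $\rho$ of one of the bounding hyperplanes is at most $(\rho/s)(\sqrt{2\log N}+2)$.*

## 3. Feasible Action Search via a Rescaled Perceptron

FARP runs in epochs with accuracies $\gamma=2,1,\frac12,\dots$. In epoch $\gamma$, let $L=\lceil C_0\log(4N/\delta\gamma)\rceil$, where $C_0$ is a sufficiently large absolute constant. Set

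$$\begin{gathered}
\alpha=\tfrac1{48},\quad \kappa=\tfrac{\gamma}{16},\quad \varrho=L^{-5},\quad \lambda=L^6,\quad \sigma=L^{-12},\quad \beta=L^{-14},\\
R=L^{20}d,\quad W=L^{30}\sqrt\Gamma,\quad A=L^{36}\sqrt\Gamma,\quad n=\lceil L^{90}\Gamma\rceil,\\
q=L^{26}d/n,\quad \eta=L^{13}\sqrt n,\quad k_0=L^{34}d,\quad k_1=\lceil\sqrt r\rceil k_0 .
\end{gathered}$$

Each epoch passes the following object to the next.

**Definition 3.** *A frame at accuracy $\gamma$ is a tuple $(u,c,H,\mathcal C)$ such that:*

- *(F1) $f_*\ge u-\gamma$ and $\mathcal E(c,H)\subset K(u)$;*
- *(F2) $\mathcal C\subset\mathcal A$ is a compact convex set containing $c$ and $a_*$;*
- *(F3) $\mathcal C$ has $\|\cdot\|_H$-diameter at most $R$, and $\omega_H(\mathcal C)\le W$.*

The ellipsoid is a region that is cheap to explore, and $\mathcal C$ localises the optimum. **Within an epoch, we use coordinates in which $c=0$ and $H=I$.**

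The main subroutine, SEARCH$(v)$, seeks an ellipsoid on which $f\le v+\kappa$. The *target* $v$ will always satisfy $|v-f_*|\le2\gamma$. The subroutine uses two primitives.

**Levels.** A point $x\notin\mathcal A$ has level $\infty$ and is not played. Otherwise, for $D=4,2,1,\dots,\kappa/2$ in turn, play $x$ for $\lceil L/D^2\rceil$ rounds. The level of $x$ is the first $D$ for which the average observed loss is at least $v+D$, or $0$ if there is none. If each average is accurate to within $D/8$, then

$$\text{level }D\in(0,\infty)\implies \tfrac78D\le f(x)-v\le\tfrac94D,\qquad \text{level }0\implies f(x)\le v+\kappa. \tag{1}$$

**Samples.** Let $f_D$ be the maximum of those pieces with $\|g_i\|\le\lambda D$. The *wall* at a point $X$ of level $D$ is the unknown vector

$$w=D^{-1}\,\mathbb E_Z\nabla f_D(X+\sigma Z). \tag{2}$$

To *sample* it, draw $Z$, play $X+\sigma Z$ for $\lceil D^{-2}\rceil$ rounds, and return $(\hat f-v)Z/(\sigma D)$, where $\hat f$ is the average observed loss. If this point is outside $\mathcal A$, return $0$ without playing. A sample of a *known* vector $w$ is $\langle w,Z\rangle Z$.

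---

**Algorithm 1** SEARCH$(v)$

Initialise $G=0$ and $V=I/100$. For $t=1,\dots,n$:

1. **Propose.** Let $x_t$ be the average of $n^2$ independent copies of $\arg\max_{x\in\mathcal C}\langle\eta\xi-G,x\rangle$.
2. **Choose a direction $w_t$.**
   - If $\|x_t\|_V>R/2$, set $w_t=Vx_t/\|x_t\|_V^2$ and go to 3. This is a *radial step*.
   - Draw $L$ *probes* from $\mathcal N(x_t,\Sigma)$, where $\Sigma=V^{-1}+L^{-2}I$, and find their levels. If all are $0$, **succeed** and return $(x_t,V)$. Otherwise let $X$ be the first probe with a nonzero level $D$.
   - If $D=\infty$, set $w_t=\nu/\alpha$, where $\nu$ is the unit outer normal of a facet that $X$ violates, and go to 3. This is a *facet step*.
   - Draw $L$ *checks* from $\mathcal N(X,\varrho^2I)$. If one has level above $2D$, set $w_t=0$ (a *void step*). Otherwise let $w_t$ be the wall (2) (a *wall step*).
3. **Update.** Add one sample of $w_t$ to $G$.
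4. **Dilate.** *Select* a facet or wall step with probability $q$. If it is selected, let $\tilde w$ be the average of $k_0$ samples. If $\|\tilde w\|_{V^{-1}}\ge1/(2L)$, let $\hat w$ be the average of $k_1$ fresh samples, record it, and set $V\leftarrow V+\beta\hat w\hat w^\top$. At facet steps, use $\tilde w=\hat w=w_t$.

If the loop ends, **fail**.

---

We write $V_t$ for the matrix at the start of step $t$. Lemmas 5–7 and Proposition 8 assume that the epoch begins with a frame. They hold for every search in the epoch, on an event of probability at least $1-\delta\gamma/4$ specified in §A.1.

### 3.1. Walls and the Mistake Inequality

A wall is a mixture of slopes. Each of the $m$ slopes is nearly orthogonal to the random displacement $X-x_t$, but a mixture with heavy cancellation need not be. The next lemma shows that such cancellation is rare.

**Lemma 4.** *Let $h$ be a maximum of at most $N$ affine functions whose slopes have norm at most $\lambda$. Let $X$ be Gaussian with covariance $\Sigma\succeq s^2I$, independent of $Z,Z'$. Then*

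$$\mathbb E\|\nabla h(X+\sigma Z)-\nabla h(X+\sigma Z')\|\le\frac{\pi\sigma\lambda}{2s}\sqrt{2\log N}.$$

*Proof.* First replace $h$ by a log-sum-exp approximation. This is smooth and convex, and its gradients lie in the convex hull of the slopes. Put $Z_\phi=Z\sin\phi+Z'\cos\phi$. The difference of gradients equals

$$\sigma\int_0^{\pi/2}\nabla^2h(X+\sigma Z_\phi)\dot Z_\phi\,d\phi .$$

Here $\dot Z_\phi$ is standard Gaussian and independent of $(X,Z_\phi)$. For $Q\succeq0$, we have $\mathbb E\|QZ\|\le\|Q\|_F\le\operatorname{tr}Q$. Write $X+\sigma Z_\phi=X'+s\xi$ with $X'$ independent of $\xi$. Gaussian integration by parts gives

$$s\,\mathbb E\operatorname{tr}\nabla^2h(X'+s\xi)=\mathbb E\langle\nabla h(X'+s\xi),\xi\rangle\le\lambda\sqrt{2\log N}.$$

This proves the bound for the approximation. As the smoothing vanishes, its gradients converge boundedly almost everywhere to those of the original function. □

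The lemma shows that a wall separating a probe from the target set also nearly separates the centre $x_t$ from it. We measure progress against $y=(1-2\alpha)a_*\in\mathcal C$.

**Lemma 5.** *At facet and wall steps, $\|w_t\|\le\lambda$. If $v\ge f_*+\kappa$, then at these steps*

$$\langle w_t,x_t-y\rangle\ \ge\ \tfrac12+\alpha|\langle w_t,a_*\rangle|-\sqrt L\,\|w_t\|_{V_t^{-1}}-e_t, \tag{3}$$

*where $e_t\ge0$ and $\sum_te_t\le n/L$. There are at most $3n/L$ void steps.*

The proof is in §A.2. The term $\frac12$ is the usual perceptron margin. The additional term $\alpha|\langle w_t,a_*\rangle|$ will localise $a_*$.

### 3.2. The Learner and the Rescaling

Every sample is a scalar multiple of a fresh Gaussian vector. Against such losses, the regret of the perturbed leader is governed by Gaussian width (§A.3).

**Lemma 6.** *After each completed step $t$, we have $\sum_{s\le t}\langle w_s,x_s-y\rangle\le n/L$.*

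Dilation controls the remaining negative term in (3) (§A.4).

**Lemma 7.** *A search makes at most $L^{18}d$ dilations, of which at most $L^{18}r$ are at wall steps. At each of the latter,*

$$|\langle\hat w-w_t,a_*\rangle|\le L^{14}R/\sqrt{k_1}.$$

*Moreover, the sum of $\sqrt L\|w_t\|_{V_t^{-1}}$ over facet and wall steps is at most $2n/\sqrt L$.*

### 3.3. Renewing the Frame

Suppose a search succeeds with output $(x_t,V)$ and recorded vectors $\hat w_1,\hat w_2,\dots$. Define

$$\mathcal C^\circ=\Big\{x\in\mathcal C:\ \|x\|_V\le R/2,\ \ \sum_j|\langle\hat w_j,x\rangle|\le A\Big\},\qquad \mathcal C'=\operatorname{conv}(\mathcal C^\circ\cup\{x_t\}).$$

**Proposition 8.** *(a) If SEARCH$(v)$ succeeds, then $\mathcal E(x_t,V)\subset K(v+\kappa)$.*

*(b) If $v\ge f_*+\kappa$, then it succeeds, and $(x_t,V,\mathcal C')$ satisfies (F2) and (F3).*

*Proof.* By (1), all $L$ probes of the final step lie in $K(v+\kappa)$. Part (a) follows from property (E3) of §A.1, since $\Sigma\succeq V^{-1}$. We prove (b) in three steps.

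*The radius stays small.* We show by induction that $\|a_*\|_{V_t}\le R/4$. Initially this norm is at most $R/10$. Suppose the bound holds at the start of steps $1,\dots,t$, and that these steps are all completed. At a radial step $s$,

$$\langle w_s,x_s-y\rangle\ge1-\|y\|_{V_s}/\|x_s\|_{V_s}\ge\tfrac12 .$$

Let $\sum'$ denote a sum over facet and wall steps. Summing (3) and using Lemmas 5–7 gives

$$\frac t2+\alpha{\sum_{s\le t}}'|\langle w_s,a_*\rangle|\le\frac nL+\frac{2n}{\sqrt L}+\frac nL+\frac{3n}{2L}\le\alpha n. \tag{4}$$

Each summand is at most $\lambda R$, and its step is selected with probability $q$. Hence Lemma 1(a) gives

$$\sum_{s\le t\text{ selected}}|\langle w_s,a_*\rangle|\le2qn+2\lambda RL\le3L^{27}d. \tag{5}$$

Splitting each recorded vector into $w_s$ and its estimation error, we obtain

$$\|a_*\|_{V_{t+1}}^2\le\frac{R^2}{100}+2\beta\lambda R\cdot3L^{27}d+2\beta L^{18}r\frac{L^{28}R^2}{k_1}\le R^2\Big(\frac1{100}+\frac6L+\frac2{L^2}\Big)\le\frac{R^2}{16}.$$

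This completes the induction. By (4), at most $n/24$ steps can be completed, so the search succeeds.

*The optimum survives.* By (5) and Lemma 7,

$$\sum_j|\langle\hat w_j,a_*\rangle|\le3L^{27}d+\frac{L^{32}rR}{\sqrt{k_1}}\le3L^{27}d+L^{35}d^{1/2}r^{3/4}\le A. \tag{6}$$

Thus $a_*\in\mathcal C^\circ$, which gives (F2). The final step is not radial, so $\|x_t\|_V\le R/2$. Therefore $\mathcal C'$ has $\|\cdot\|_V$-diameter at most $R$.

*The width stays small.* The vector $V^{1/2}Z$ has the same law as $Z/10+\sqrt\beta\sum_j\zeta_j\hat w_j$, where the $\zeta_j$ are independent standard normals. Consequently

$$\omega_V(\mathcal C^\circ)\le\frac W{10}+\sqrt\beta\,A\,\mathbb E\max_j|\zeta_j|\le\frac W{10}+\sqrt{\beta L}\,A=\frac W{10}+\frac W{\sqrt L}.$$

Since $0\in\mathcal C^\circ$, adjoining $x_t$ adds at most $\|x_t\|_V\le R$ to the width. The total is at most $W$. □

Inequality (6) explains the rate. Ignoring logarithms, reading $r$ walls with $k$ samples each costs $rk$ and leaves width $d+rd/\sqrt k$. The perceptron pays the square of this width. Taking $k=d\sqrt r$ makes the total $d^2+dr^{3/2}$.

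**The outer loop.** FARP starts with $u=1$, $\mathcal C=\mathcal A$, and the largest-volume ellipsoid inscribed in $\mathcal A$. In epoch $\gamma$ it does the following.

1. If $u>\gamma$, declare infeasibility. If $u<0$ and $-u\ge(1-\varepsilon)(\gamma-u)$, output $(c,-u)$.
2. Run SEARCH$(u-\gamma+i\kappa)$ for $i=0,1,\dots,17$ until one succeeds. Call its target $v^\circ$.
3. Run SEARCH$(v^\circ+2\kappa)$, and pass $(v^\circ+3\kappa,x_t,V,\mathcal C')$ to the next epoch.

If step 2 or step 3 yields no success, the method aborts. This does not occur on the event of §A.1.

### 3.4. Stopping Time and Safety Cost Bounds

Our main result is proved in §A.5.

**Theorem 9.** *Under the standard assumptions, let $\varepsilon,\delta\in(0,1)$ and $\Gamma=d^2+dr^{3/2}$. With probability at least $1-\delta$, FARP makes no incorrect decision, and the following hold.*

*(a) If $M_*>0$, then*

$$\tau=\widetilde O\Big(\frac{\Gamma}{\varepsilon^2M_*^2}\Big),\qquad \mathbf S_\tau=\widetilde O\Big(\frac\Gamma{M_*}\Big).$$

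*(b) If $M_*<0$, the same bounds hold with $1$ in place of $\varepsilon$ and $|M_*|$ in place of $M_*$.*

*(c) If the stopping rule is omitted, then for any $M_*$ and simultaneously for all $T$,*

$$\sum_{t\le T}\big(M_*-M(a_t)\big)=\widetilde O(\sqrt{\Gamma T}).$$

**On tightness.** When $m=1$, bottleneck feedback and vector feedback coincide. The standard linear bandit lower bound then gives the following (§A.6).

**Proposition 10.** *There is a constant $c_1>0$ with the following property. Let $\mathcal A=[-1,1]^d$, $m=1$, $\delta\le c_1$ and $0<M_*\le c_1$, with standard Gaussian noise. Every $(\varepsilon,\delta)$-reliable learner has an instance of optimal margin $M_*$ on which $\tau\ge c_1d^2/\varepsilon^2M_*^2$ with probability at least $c_1$. The same is true of the event $\mathbf S_\tau\ge c_1d^2/M_*$.*

Theorem 9(a) is therefore minimax optimal up to logarithms whenever $r\le d^{2/3}$. This includes every system of at most $d^{2/3}$ unknown constraints.

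**Computational Costs.** Each epoch adds polynomially many variables and constraints to a second-order cone description of $\mathcal C$. After finding the initial ellipsoid, FARP needs only linear algebra and linear optimisation over these sets. The number and size of these programs are polynomial in $d$, $p$ and the logarithms hidden by $\widetilde O$. We count them as solved exactly.

## 4. Implications for Low-Regret Convex Bandits and SLBs

Theorem 9(c) makes no reference to feasibility, so it is also a regret bound for BCO.

**Corollary 11.** *Let $f$ be a maximum of $m$ affine functions whose slopes span at most $r$ dimensions. Suppose $|f|\le1$ on the domain, and that $f$ is observed with $1$-subGaussian noise. On a polytope with $p$ facets, or on the Euclidean unit ball with $T$ known, there is a method whose regret is*

$$\widetilde O\big((d+d^{1/2}r^{3/4})\sqrt T\big)\le\widetilde O(d^{5/4}\sqrt T)$$

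*with probability at least $1-\delta$.*

*Proof.* For polytopes, this is Theorem 9(c). For the ball, Ben-Tal & Nemirovski (2001) give a polytope with dimension and number of facets $O(d\log 2T)$ whose projection lies between the balls of radii $1-1/T$ and $1$. Run FARP on this polytope within its affine hull. Composing $f$ with the projection increases neither $m$ nor $r$. By convexity, shrinking the ball raises the minimum by at most $2/T$. □

For $m$ and $T$ polynomial in $d$, with $T\gtrsim d^{10/3}$, this improves on the lower bound of Rajaraman & Han (2026) for general convex losses by a factor of $d^{1/12-o(1)}$.

Now suppose the learner also observes a reward $\langle\theta_*,a_t\rangle\in[-1,1]$ with $1$-subGaussian noise. Let OPT be the best feasible reward, and define $\mathbf R_T=\sum_{t\le T}(\mathrm{OPT}-\langle\theta_*,a_t\rangle)_+$.

**Corollary 12.** *Under the standard assumptions, if $M_*>0$, a method that sees only the reward and the bottleneck, and knows no safe action, attains*

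$$\mathbf R_T=\widetilde O(\sqrt{\Gamma T}/M_*),\qquad \mathbf S_T=\widetilde O(\sqrt{\Gamma T})$$

*for all $T$, with probability at least $1-\delta$.*

The proof is in §A.7. This is a soft enforcement guarantee. Unlike the two-phase method of Gangrade et al. (2025), which uses vector feedback, it does not keep $\mathbf S_T$ bounded.

## 5. Conclusion

On polytopes, feasible action search remains efficient when the learner sees only the worst constraint and does not know which one it is. Up to rank $d^{2/3}$, this loss of information costs only logarithmic factors in the worst case. At any rank, polyhedral losses with polynomially many pieces admit smaller regret than general convex losses. The main open question is whether the term $dr^{3/2}$ can be removed.

## References

Abernethy, J., Lee, C., Sinha, A., and Tewari, A. Online linear optimization via smoothing. *COLT*, 2014.

Bakhtiari, A., Jamieson, K., Lattimore, T., and Ratliff, L. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

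Ben-Tal, A. and Nemirovski, A. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2), 2001.

Chernozhukov, V., Chetverikov, D., and Kato, K. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.

Dunagan, J. and Vempala, S. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 114, 2008.

Flaxman, A., Kalai, A., and McMahan, H. B. Online convex optimization in the bandit setting. *SODA*, 2005.

Fokkema, H., van der Hoeven, D., Lattimore, T., and Mayo, J. Online Newton method for bandit convex optimisation. *COLT*, 2024.

Gangrade, A., Gopalan, A., Saligrama, V., and Scott, C. Testing the feasibility of linear programs with bandit feedback. *ICML*, 2024.

Gangrade, A., Pacchiano, A., Scott, C., and Saligrama, V. Feasible action search for bandit linear programs via Thompson Sampling. *ICML*, 2025.

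Gangrade, A. and Saligrama, V. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.

He, L. and Zhang, L. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.

Lattimore, T. Minimax regret for bandit convex optimisation of ridge functions. arXiv preprint, 2021.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Lee, Y. T., Sidford, A., and Vempala, S. Efficient convex optimization with membership oracles. *COLT*, 2018.

Nazarov, F. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

Rajaraman, N. and Han, Y. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

*Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body.* arXiv:2612.49284.

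## A. Analysis of FARP

### A.1. The Good Event and the Samples

Call an event *negligible* if its conditional probability given the past is at most $Ce^{-L/C}$. Each instance of the following properties fails only on a negligible event.

- **(E1)** An average computed in a level test at scale $D$ is within $D/8$ of $f$.
- **(E2)** If $\zeta\sim\mathcal N(0,Q)$ is the Gaussian vector drawn for a probe, check or sample, then $|\langle g,\zeta\rangle|\le\sqrt L\|g\|_Q$. Here $g$ is any slope, facet normal or coordinate vector, or the known vector being sampled.
- **(E3)** If $L$ draws from $\mathcal N(x,Q)$ all lie in $K(u')$, then $\mathcal E(x,Q^{-1})\subset K(u')$. We use $u'=v+\kappa$ for probes and $u'=v+5D$ for checks.

The first two are subGaussian tail bounds. For (E3), suppose the ellipsoid violates one of the defining inequalities. Then each draw violates that inequality with probability at least $\mathbb P(\mathcal N(0,1)\ge1)>0.15$.

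We also exclude the negligible failure events of the concentration bounds invoked in §3.3 and below. An epoch involves $\operatorname{poly}(L,N)$ such events, so for large $C_0$ their total probability is at most $\delta\gamma/4$. Since $\sum\gamma=4$, the total over all epochs is at most $\delta$.

**Wall samples see only $f_D$.** At a wall step, (1) places every check in $K(v+5D)$. By (E3), this set contains the ball of radius $\varrho$ about $X$. In particular,

$$\ell_i(X)+\varrho\|g_i\|\le v+5D\quad\text{for every }i.$$

Since $\sigma\sqrt L\le\varrho/100$, property (E2) gives $X+\sigma Z\in K(v+5D)$.

A piece active at $X$ has value at least $v+\frac78D$ there. Its slope therefore has norm at most $5D/\varrho\le\lambda D$, and its value at $X+\sigma Z$ exceeds $v$. In contrast, a piece with $\|g_i\|>\lambda D$ has value at most $v+5D-0.99LD<v$ at that point. Hence $f=f_D$ at both $X$ and $X+\sigma Z$.

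We may thus apply concentration bounds to a modified process, stopped at the first excluded event, whose wall samples always evaluate $f_D$ (with zero noise outside $\mathcal A$). The two processes agree on the good event.

In the modified process, a sample has the form $\phi Z$. Its conditional mean is $w_t$, by Gaussian integration by parts. At wall steps, the scalar $\phi$ has subGaussian norm at most $C/\sigma$, because:

- $0\le f_D(X)-v\le3D$;
- $|f_D(X+\sigma Z)-f_D(X)|\le\sigma\max_{\|g_i\|\le\lambda D}|\langle g_i,Z\rangle|$, which has subGaussian norm at most $C\sigma\lambda D\sqrt L\le D$;
- the averaged noise is $D$-subGaussian.

The same bound on $\phi$ holds for known vectors of norm at most $\lambda$. This includes radial directions, as shown in §A.4. So, outside negligible events, $|\phi|\le L^{13}$. Moreover, Lemma 1(b) shows that for up to $k$ samples $\phi_jZ_j$ with means $w_j$, and predictable vectors $z_j$ of norm at most $\rho$,

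$$\Big|\sum_j\langle\phi_jZ_j-w_j,z_j\rangle\Big|\le L^{14}\rho\sqrt k. \tag{7}$$

### A.2. Proof of the Mistake Inequality

*Proof of Lemma 5.* The bound $\|w_t\|\le\lambda$ follows from the definitions.

**Separation.** Let $z\in K(v)$. At a wall step, put $X^+=X+\sigma Z$. Convexity and $f_D(z)\le v$ give

$$\langle\nabla f_D(X^+),X-z\rangle\ge f_D(X^+)-v-\sigma\langle\nabla f_D(X^+),Z\rangle .$$

Take expectations over $Z$, use Jensen's inequality, and divide by $D$. This yields

$$\langle w_t,X-z\rangle\ge\tfrac78-\sigma\lambda\sqrt L\ge\tfrac12.$$

At a facet step we have $\langle w_t,X-z\rangle\ge0$ and $\alpha\|w_t\|=1$.

For $\|b\|\le1$, each point $y\pm\alpha a_*+\alpha b$ is a convex combination of $a_*$ and a point of the unit ball, with weight at most $3\alpha$ on the latter. By (F1), it lies in $K(f_*+3\alpha\gamma)=K(f_*+\kappa)\subset K(v)$. Optimising over the sign and over $b$ gives, for both kinds of step,

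$$\langle w_t,X-y\rangle\ge\tfrac12+\tfrac\alpha2\|w_t\|+\alpha|\langle w_t,a_*\rangle|. \tag{8}$$

**Moving to the centre.** Define

$$\Delta_D(X)=D^{-1}\,\mathbb E_{Z,Z'}\|\nabla f_D(X+\sigma Z)-\nabla f_D(X+\sigma Z')\|.$$

Set $e_t=11\sqrt L\,\Delta_D(X)$ at wall steps and $e_t=0$ otherwise. Almost surely, $\nabla f_D(X^+)$ is one of the slopes $g_i$. Since $\Sigma\preceq121I$, property (E2) for the probe gives

$$\langle w_t,X-x_t\rangle\le\sqrt L\,\mathbb E_Z\|D^{-1}\nabla f_D(X^+)\|_\Sigma\le\sqrt L\|w_t\|_\Sigma+e_t.$$

At facet steps, the final bound is immediate from (E2). Furthermore,

$$\sqrt L\|w_t\|_\Sigma\le\sqrt L\|w_t\|_{V_t^{-1}}+\|w_t\|/\sqrt L,$$

and $1/\sqrt L\le\alpha/2$. Subtracting from (8) proves (3).

**The errors.** Condition on $x_t$ and $V_t$. Bound $e_t$ by a sum over all $L$ probes and all of the at most $L$ finite positive levels, omitting levels for which $f_D$ has no pieces. Lemma 4 with $h=f_D/D$ and $s=1/L$ shows that the conditional mean of $e_t$ is at most

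$$L^2\cdot11\sqrt L\cdot\tfrac\pi2\sigma\lambda L^{3/2}\le CL^{-2}.$$

Since $e_t\le22\lambda\sqrt L$, Lemma 1(a) gives $\sum_te_t\le n/L$.

**Void steps.** By (1), $X\in K(v+3D)$. Suppose $X$ is farther than $\varrho\sqrt L$ from every bounding hyperplane of this set. Then every check lies in the set by (E2), and has level at most $2D$ by (1). So a void step requires some probe to lie in such a boundary layer for some level. By Lemma 2, this has conditional probability at most $L^2\cdot\varrho L^2=1/L$. Lemma 1(a) bounds the number of void steps by $3n/L$. □

### A.3. Analysis of the Learner

*Proof of Lemma 6.* Define

$$\Psi_\eta(G)=\mathbb E\max_{x\in\mathcal C}\langle\eta\xi-G,x\rangle.$$

This function is convex and differentiable, with $\Psi_\eta(0)\le\eta W$ and $\Psi_\eta(G)\ge-\langle G,y\rangle$. Let $G_s$ be the value of $G$ at the start of step $s$. The conditional mean of $x_s$ is $\bar x_s=-\nabla\Psi_\eta(G_s)$.

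Write the update at step $s$ as $\phi_sZ_s$, and put $B=L^{13}$. The function

$$\phi\mapsto\Psi_\eta(G_s+\phi Z_s)-\Psi_\eta(G_s)+\phi\langle Z_s,\bar x_s\rangle$$

is convex and nonnegative. On $[-B,B]$ it is therefore at most the sum of its endpoint values, which is

$$U_s=\Psi_\eta(G_s+BZ_s)+\Psi_\eta(G_s-BZ_s)-2\Psi_\eta(G_s).$$

Telescoping gives

$$\sum_{s\le t}\langle\phi_sZ_s,\bar x_s-y\rangle\le\eta W+\sum_{s\le t}U_s.$$

The vector $Z_s$ is a fresh Gaussian, and support functions are subadditive. So the conditional mean of $U_s$ is

$$2\big(\Psi_{\sqrt{\eta^2+B^2}}(G_s)-\Psi_\eta(G_s)\big)\le2\big(\sqrt{\eta^2+B^2}-\eta\big)W\le B^2W/\eta.$$

By (E2), we also have $U_s\le BR\|Z_s\|\le BR\sqrt{dL}$. Apply Lemma 1(a) to $U_s$ truncated at this value. Since $\eta=B\sqrt n$, the telescoped sum is at most $4BW\sqrt n$.

By (7), replacing $\phi_sZ_s$ with $w_s$ costs at most $L^{14}R\sqrt n$. Hoeffding's inequality in each coordinate gives $\|x_s-\bar x_s\|\le R\sqrt{dL}/n$. So replacing $\bar x_s$ with $x_s$ costs at most $\lambda R\sqrt{dL}$. The total is at most $5L^{43}\sqrt{\Gamma n}\le n/L$. □

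### A.4. Analysis of the Rescaling

*Proof of Lemma 7.* The bound on $|\langle\hat w-w_t,a_*\rangle|$ is (7) with $z_j=a_*$. Applying (7) in each coordinate shows that $\tilde w$ and $\hat w$ are within Euclidean distance $L^{14}\sqrt{d/k_0}=L^{-3}$ of $w_t$. Since $V\succeq I/100$, they are within $1/(8L)$ of $w_t$ in the norm $\|\cdot\|_{V^{-1}}$.

Call a facet or wall step *steep* if $\|w_t\|_{V_t^{-1}}\ge1/L$. Every selected steep step causes a dilation. Conversely, every dilation has $\|w_t\|_{V_t^{-1}}\ge3/(8L)$.

Let $P$ have orthonormal columns spanning a fixed subspace of dimension $r'$. Let $\Pi$ be the projection onto this subspace that is orthogonal for the $V^{-1}$ inner product. By the Sherman–Morrison formula, a dilation multiplies $\det(P^\top V^{-1}P)$ by

$$1-\frac{\beta\|\Pi\hat w\|^2_{V^{-1}}}{1+\beta\|\hat w\|^2_{V^{-1}}}\le1 .$$

The denominator is at most $1+400\beta\lambda^2\le2$. If $w_t$ lies in the subspace, then $\|\Pi\hat w\|_{V^{-1}}\ge1/(4L)$, so the factor is at most $1-L^{-16}/32$.

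Each dilation increases $\|V\|$ by at most $1$. The determinant thus starts at $100^{r'}$ and stays above $(1+n)^{-r'}$. It follows that at most

$$32L^{16}r'\log\big(100(1+n)\big)\le L^{18}r'$$

dilations have $w_t$ in the subspace. Taking the subspace to be $\mathbb R^d$, and then the span of the slopes, gives the two counts. In particular $\|V\|\le1+L^{18}d$, so radial directions have norm at most $2\sqrt{\|V\|}/R\le1$.

Finally, by Lemma 1(a), the number of steep steps is at most $(2L^{18}d+2L)/q\le3n/L^8$. Each contributes at most $10\lambda\sqrt L\le L^7$ to the sum in the lemma. Every other step contributes at most $1/\sqrt L$. The sum is therefore at most $3n/L+n/\sqrt L\le2n/\sqrt L$. □

### A.5. Analysis of Stopping Time and Safety Cost

*Proof of Theorem 9.*

**The initial frame.** Properties (F1) and (F2) hold because $|f|\le1$. Normalise the inscribed ellipsoid to be the unit ball. By John's theorem, $\mathcal A$ lies in the ball of radius $d$. The theorem also provides unit normals $\nu_j$ of tangent facets, and weights $\pi_j\ge0$, with

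$$\sum_j\pi_j\nu_j\nu_j^\top=I,\qquad\sum_j\pi_j\nu_j=0,\qquad\sum_j\pi_j=d.$$

For $x\in\mathcal A$ we have $\langle\nu_j,x\rangle\le1$, so

$$\sum_j\pi_j|\langle\nu_j,x\rangle|=2\sum_j\pi_j\langle\nu_j,x\rangle_+\le2d.$$

Thus $\langle Z,x\rangle\le2d\max_j|\langle Z,\nu_j\rangle|$, and the width is at most $2d\sqrt{2\log2p}\le W$. This proves (F3).

**Later frames.** By (F1), $f_*\in[u-\gamma,u]$. The last target in step 2 of the outer loop is $u+\kappa$, so some search succeeds by Proposition 8(b). Proposition 8(a) gives $v^\circ\ge f_*-\kappa$, and the minimality of $v^\circ$ gives $v^\circ\le f_*+2\kappa$. In particular, all targets are within $2\gamma$ of $f_*$.

The final target is at least $f_*+\kappa$, so Proposition 8 applies to it. The new value of $u$ is at most $f_*+5\kappa\le f_*+\gamma/2$. Since $R$ and $W$ do not decrease between epochs, the new tuple is a frame at accuracy $\gamma/2$.

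**Reliability.** A frame gives $-u\le M(c)\le M_*\le\gamma-u$, so both stopping decisions are correct. The rule fires once $\gamma<\varepsilon M_*$ in the feasible case, and once $\gamma<|M_*|$ in the infeasible case.

**Counting plays.** Write $\operatorname{gap}(x)=f(x)-f_*$, and call a level test or a wall sample a *visit*. By (1) and §A.1, a visit to $x$ takes at most

$$CL\big/\max\big(\gamma,\operatorname{gap}(x)\big)^2 \tag{9}$$

rounds. By Lemma 1(a), a search selects at most $3L^{26}d$ steps. Together with Lemma 7, this bounds its number of visits by

$$(2L+1)n+3L^{26}dk_0+L^{18}rk_1=\widetilde O(\Gamma),$$

whether or not it succeeds. An epoch has at most $19$ searches, so it lasts $\widetilde O(\Gamma/\gamma^2)$ rounds. Summing over epochs gives the bounds on $\tau$.

**Regret and safety cost.** Every completed epoch includes a level test that returns $0$, and so lasts at least $\gamma^{-2}$ rounds. Hence only $O(\log 2T)$ epochs begin by time $T$, and each has $\gamma\ge1/(2\sqrt T)$.

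By (9), a visit to a point with gap at least $g$ accumulates total gap at most $CL/g$. So for every $g>0$,

$$\sum_{t\le T}\operatorname{gap}(a_t)\,\mathbb 1\{\operatorname{gap}(a_t)\ge g\}=\widetilde O(\Gamma/g). \tag{10}$$

The other rounds contribute at most $gT$. Taking $g=\sqrt{\Gamma/T}$ proves (c).

If $M_*>0$, an unsafe action has gap at least $M_*$, and its violation is at most its gap. So (10) with $g=M_*$ bounds $\mathbf S_\tau$. If $M_*<0$, then

$$\mathbf S_\tau=|M_*|\tau+\sum_{t\le\tau}\operatorname{gap}(a_t)=\widetilde O(\Gamma/|M_*|).\qquad\square$$

### A.6. Proof of the Lower Bound

*Proof of Proposition 10.* Let $c_0=e^{-2}/8$. On the cube, every linear bandit policy has expected regret at least $c_0d\sqrt T$ for some $\theta\in\{\pm T^{-1/2}\}^d$ (Lattimore & Szepesvári, 2020, Theorem 24.1).

For $g\in\{\varepsilon M_*,M_*\}$, put $T=\lfloor(c_0d/4g)^2\rfloor$ and $h=d/\sqrt T$. Then $4g/c_0\le h\le8g/c_0$. Consider the instances $M(a)=M_*-h+\langle\theta,a\rangle$. Their gaps lie in $[0,2h]$, and $|M|\le1$ when $c_1$ is small.

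Turn the FAS learner into a policy by repeating its output after it stops, or an arbitrary action if it declares infeasibility. Incorrect decisions contribute at most $2\delta hT\le c_0hT/4$ to the expected regret.

- For $g=\varepsilon M_*$, the remaining regret is at most $2h\min(\tau,T)+gT$. So $\mathbb E\min(\tau,T)\ge c_0T/4$ for some $\theta$.
- For $g=M_*$, it is at most $\mathbf S_{\min(\tau,T)}+gT$. So $\mathbb E\,\mathbf S_{\min(\tau,T)}\ge c_0hT/2$ for some $\theta$.

These two variables are bounded by $T$ and $2hT$ respectively. Each therefore exceeds half of its stated lower bound with constant probability. □

### A.7. Proof of Regret Bounds for Safe Linear Bandits

*Proof of Corollary 12.* First, Theorem 9(c) extends to $f=\max(f^1,f^2)$, where each $f^j$ is a maximum of affine functions and is observed separately with noise. A level test uses the larger of the two averages, so (1) still holds. A wall step samples the function that triggered the level of $X$, and defines $f_D$ from the pieces of that function alone. The arguments of §A.1–A.5 are unchanged, except that the sum bounding $e_t$ also runs over $j\in\{1,2\}$.

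Now run FARP with $\varepsilon=1/2$ and confidence $\delta/2$, obtaining $M_0\in[M_*/2,M_*]$. Up to time $T$, this phase has reward regret at most $2\min(T,\tau)\le2\sqrt{T\tau}$. Its safety cost is $\widetilde O(\sqrt{\Gamma T})$ by Theorem 9(c).

Then run the extension, without stopping and with confidence $\delta/2$, on

$$f^1(a)=-\tfrac{M_0}8\langle\theta_*,a\rangle,\qquad f^2(a)=f^1(a)-\tfrac12M(a).$$

Their maximum has $m+1$ pieces and rank at most $r+1$, and it meets the boundedness and noise assumptions.

Let $s=(-M(a))_+$. Mixing $a$ with an action of optimal margin, with weight $s/(s+M_*)$ on the latter, gives a feasible point. Hence $\langle\theta_*,a\rangle\le\mathrm{OPT}+2s/M_*$, and so

$$f(a)+\tfrac{M_0}8\mathrm{OPT}\ \ge\ \tfrac{M_0}8\big(\mathrm{OPT}-\langle\theta_*,a\rangle\big)_++\tfrac s4 .$$

The left side vanishes at an optimal feasible action, so it equals $f(a)-f_*$. Summing over rounds and applying Theorem 9(c) gives both bounds. □
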